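\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{The Optimal Deterministic Ratio for Obligatory-Test Scheduling\\ with Arbitrary Test Times on Multiple Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In scheduling with obligatory tests, every job first undergoes a test of known length, which discloses how long the rest of the job takes. All jobs are present at time $0$, and the goal is to minimize the sum of completion times. For $m$ identical machines, Liang and Liang proved a deterministic lower bound of $3/2$ and an upper bound that tends to $2$ as $m$ grows. We close this gap. For every $m$ and for arbitrary test times, we give a deterministic online algorithm whose cost is at most $R=1.5705\ldots$ times the optimum, with no additive term. For no $m$ can a deterministic algorithm do better. Rozho\v{n} had identified $R$ as the optimal asymptotic deterministic ratio for one machine and unit tests. The main obstacle in the general problem is that a postponed job may have to be resumed while other tests are still running. We overcome it with thresholds that ignore the $m$ most recent jobs, together with a bound for list schedules that is sharp enough to pay for the missing information.
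\end{abstract}

\section{Introduction}

The length of a job is often unknown until some diagnostic work has been done. In the obligatory-test model of Dogeas, Erlebach and Liang~\cite{DEL}, job $j$ begins with a test of known length $t_j$. The end of the test discloses the length $p_j$ of the job's processing operation. A scheduler that wants to minimize the sum of completion times must repeatedly choose between finishing a tested job and testing another one that may turn out to be shorter.

Liang and Liang~\cite{LL} studied the problem on $m$ identical machines. They proved that no deterministic algorithm beats $3/2$. They also showed that a single-machine ratio $\rho\le2$ for the rule 1-SORT, which always runs a shortest available operation, gives the ratio $2(m+\rho-1)/(m+1)$ on $m$ machines. The single-machine picture has since improved. Buld~\cite{Buld} proved that the ratio of 1-SORT is exactly $\varphi=1.618\ldots$, and Rozho\v{n}~\cite{Roz} proved that the optimal asymptotic deterministic ratio for unit tests is
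\begin{equation}\label{eq:r}
R:=1+r,\qquad\text{where $r>0$ solves}\quad \ln\Bigl(1+\frac2r\Bigr)=\frac2r-2 .
\end{equation}
The solution is unique and satisfies $0.5705<r<0.5706$. With $\rho=\varphi$, the parallel guarantee of~\cite{LL} exceeds $1.74$ on two machines and still tends to $2$.

We determine the optimal deterministic ratio for the general problem, with many machines and tests of different lengths.

\begin{theorem}\label{thm:main}
For every $m\ge1$ there is a deterministic online algorithm for obligatory-test scheduling on $m$ identical machines that satisfies $\ALG\le R\cdot\OPT$ on every instance with arbitrary test times. For every $m$, no deterministic online algorithm has a smaller competitive ratio, even for unit tests.
\end{theorem}

The contribution is the algorithm. The lower bound is Rozho\v{n}'s construction combined with a capacity argument, and we include its proof for completeness.

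\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c|c}
\toprule
\textbf{Tests} & \textbf{Machines} & \textbf{Upper bound} & \textbf{Lower bound} & \textbf{Source}\\
\midrule
Unit & $1$ & $R$ (asymptotic) & $R$ & \cite{Roz}\\
Arbitrary & $1$ & $\varphi$ & $R$ & \cite{Buld,Roz}\\
Arbitrary & $m$ & $\frac{2(m+\varphi-1)}{m+1}$ & $\frac32$ & \cite{LL,Buld}\\
\midrule
Arbitrary & $m$ & $R$ & $R$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Deterministic competitive ratios for obligatory tests.}
\end{table}

\subparagraph{Related Work.}
Adversarial scheduling with testing goes back to D\"urr, Erlebach, Megow and Mei{\ss}ner~\cite{DEMM}, in whose model tests are optional. That model has been extended to non-uniform tests~\cite{AE}, to parallel machines~\cite{GCH} and to weights~\cite{BS}. For obligatory tests on one machine, the first upper bounds were $1.861$ in general and $1.585$ for unit tests, and the first lower bound was $\sqrt2$~\cite{DEL}.

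We use several earlier ideas. The logarithmic threshold function is Rozho\v{n}'s~\cite{Roz}, and so is the rule of counting a job that is processed at once with weight $R$ and a deferred job with weight $r$. Accounting by pairwise delays is standard~\cite{AE,DEL}. Liang and Liang~\cite{LL} analyze the parallel schedule induced by a single-machine order, and Lemma~\ref{lem:pair-time} below extends their prefix-clean invariant. Our comparison of one machine with $m$ machines is in the spirit of Eastman, Even and Isaacs~\cite{EEI} and of Kawaguchi and Kyan~\cite{KK}.

\subparagraph{Paper Organization.}
Section~\ref{sec:pre} fixes notation and collects basic facts. Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:LB} contains the lower bound, and Section~\ref{sec:alg} contains the algorithm and its analysis. Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

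\subparagraph{Problem Definition.}
There are $m$ identical machines and $N$ jobs, all present at time $0$. Job $j$ has a test $\tau_j$ of known length $t_j\ge0$ and a processing operation $\pi_j$ of length $p_j\ge0$. When $\tau_j$ ends, $p_j$ becomes known and $\pi_j$ becomes available. It may then be started at any time on any machine. Operations are not preempted. The cost of a schedule is $\sum_jC_j$, where $C_j$ is the time at which $\pi_j$ ends. We write $x^+:=\max\{x,0\}$ and
\[
\sigma_j:=t_j+p_j,\qquad B:=\sum_j\sigma_j,\qquad M:=\sum_{j<k}\min\{\sigma_j,\sigma_k\}.
\]

\subparagraph{Competitive Ratio.}
We denote the cost of the online algorithm by $\ALG$, and the least cost achievable on $m$ machines with full information by $\OPT$. The algorithm is $\rho$-competitive if $\ALG\le\rho\,\OPT$ on all instances.

\subparagraph{Lists and Pairwise Delays.}
A \emph{list} is a linear order $\prec$ on the $2N$ operations with $\tau_j\prec\pi_j$ for all $j$. If $\pi_j\prec\pi_k$, the \emph{delay} $D(j,k)=D(k,j)$ is $\sigma_j$ when $\pi_j\prec\tau_k$, and $\sigma_j+t_k$ otherwise. Put $D:=\sum_{j<k}D(j,k)$. Running the list on one machine costs $B+D$.

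The \emph{induced schedule} of a list on $m$ machines is defined as follows. Whenever a machine is idle and some unstarted operation is available, start the first such operation in the list. Operations are started one at a time, and all operations that have ended are registered before each start.

\subparagraph{The Offline Optimum.}
Preemption does not reduce the optimal total completion time on identical machines~\cite{McN}, and shortest-first is optimal~\cite{CMM}. Hence $\OPT=\sum_i\lceil i/m\rceil\sigma_{(i)}$, where $\sigma_{(1)}\ge\dots\ge\sigma_{(N)}$ are the sorted sizes. Let $\nu(u):=|\{j:\sigma_j>u\}|$ and $E:=\int_0^\infty\nu(u)(m-\nu(u))^+\,du$.

\begin{lemma}\label{lem:opt}
$M+\frac{m+1}2B+\frac12E\le m\,\OPT\le M+mB$.
\end{lemma}
\begin{proof}
The upper bound follows from $m\lceil i/m\rceil\le i-1+m$. For an integer $\nu\ge0$ with remainder $\nu'$ modulo $m$, we have
\[
m\sum_{i=1}^{\nu}\lceil i/m\rceil=\binom\nu2+\frac{m+1}2\,\nu+\frac{\nu'(m-\nu')}2,
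\]
and $\nu'(m-\nu')\ge\nu(m-\nu)^+$. Setting $\nu=\nu(u)$ and integrating over $u$ gives the lower bound.
\end{proof}

\subparagraph{The Threshold Function.}
Throughout, $\gamma:=2/5$. For $\theta\in[1,1/r]$ define
\[
\eta(\theta):=\frac r2\bigl(e^{2(1/r-\theta)}-1\bigr),\qquad v(\theta):=1-r\theta,\qquad A(\theta):=\eta(\theta)-v(\theta).
\]
Then $\eta'=-(r+2\eta)$ and $A'=-2\eta$. By \eqref{eq:r}, $\eta$ decreases from $1$ to $0$, and $A$ decreases from $r$ to $0$. For $y,U\ge0$ let
\[
\vartheta(y,U):=\begin{cases}\eta^{-1}(y/U),& y<U,\\ 1,& y\ge U.\end{cases}
\]
This function is nonincreasing in $y$ and nondecreasing in $U$.

\begin{lemma}\label{lem:calc}
Let $1\le\theta\le\psi\le1/r$ and $b:=\frac1r-\theta-\gamma-\frac12(\eta(\psi)+v(\psi))$. Then
\begin{align}
2(\psi-1)\eta(\psi)&\le r-A(\psi),\label{eq:calc1}\\
(\psi-\theta)\eta(\psi)+b^+&\le\frac{\eta(\theta)-\eta(\psi)}{r+2}.\label{eq:calc2}
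\end{align}
\end{lemma}
\begin{proof}
Since $r-A(\psi)=\int_1^\psi2\eta$ and $\eta$ decreases, \eqref{eq:calc1} holds. Next,
\[
\eta(\theta)-\eta(\psi)\ge(\psi-\theta)(r+2\eta(\psi))\ge(\psi-\theta)(r+2)\eta(\psi),
\]
which is \eqref{eq:calc2} with $0$ in place of $b^+$. Now put $b$ in place of $b^+$. The left side minus the right side has $\theta$-derivative $-\eta(\psi)-1+\frac{r+2\eta(\theta)}{r+2}\le0$, so we may assume $\theta=1$. With $c:=\frac32-\frac1{r+2}$, the claim becomes
\[
h(\psi):=(\psi-c)\eta(\psi)-\frac{v(\psi)}2\le1+\gamma+\frac1{r+2}-\frac1r.
\]
The right side exceeds $0.03$. We have $h'(\psi)=(r+2\eta(\psi))(c+\frac12-\psi)$, so the maximum of $h$ is $h(c+\frac12)=\frac12A(c+\frac12)$. As $0<\frac1r-c-\frac12<0.15$, this is at most $\frac r4(e^{0.3}-1.3)<0.01$.
\end{proof}

\section{Overview of the Techniques}\label{sec:overview}

\subparagraph{Lower Bound.}
Sort the operations of a parallel schedule by completion time. On one machine, the resulting list costs at most $m$ times as much as the parallel schedule. Rozho\v{n}'s sequence of decreasing processing times makes every such list expensive.

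\subparagraph{Upper Bound.}
With unit tests, a job is either processed right after its test or left until all tests are done. With arbitrary tests this fails, because a deferred job must be resumed before much longer tests begin. The decision to resume it depends on the outcomes of later tests, and on $m$ machines some of these are still running.

We therefore build a list whose thresholds up to the $k$-th test depend only on the first $k-m$ outcomes. The induced schedule of this list can be run online. To handle different test lengths, we slice them into \emph{levels} $s>0$. Each level keeps its own threshold, and the actual threshold is the integral over the levels. A deferred job also takes part, as a \emph{guest}, in some levels above its own test length. Each of the $m$ most recent jobs is replaced by a pessimistic placeholder.

The placeholders have a price. A potential argument in each level shows that
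\[
D-RM\le\Bigl(0.19\,m+\frac r2\Bigr)B .
\]
On the other hand, an exact formula for the cost of an induced schedule shows that $\ALG\le R\cdot\OPT$ as long as $D-RM\le(0.199\,m+\frac r2)B$. The two estimates together give the upper bound.

\section{Lower Bound}\label{sec:LB}

\begin{theorem}\label{thm:lb}
Fix $m$ and a deterministic online algorithm. There are instances with $N$ unit tests on which $\ALG/\OPT\ge R-o(1)$ as $N\to\infty$.
\end{theorem}
\begin{proof}
Let $z:=\sqrt{r/(r+2)}=e^{1-1/r}$ and $Z:=\lceil zN\rceil$. Put $P(x):=0$ for integers $x<Z$, and $P(x):=1+\sum_{i=Z+1}^x1/i$ for $x\ge Z$. The adversary numbers the jobs in the order in which their tests end, with ties broken arbitrarily, and sets $p_j:=P(N-j)$.

List the operations by completion time. Among operations that end together, put the tests first, in order of job number. Every operation up to $\pi_j$ in this list has ended by time $C_j$, so their total length is at most $mC_j$. Thus $m\,\ALG\ge B+D$.

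For $j<k$ we have $\sigma_k\le\sigma_j$. The difference $D(j,k)-\sigma_k$ equals $p_j-p_k$ if $\pi_j\prec\tau_k$, and is at least $1$ otherwise. Fix $j$ with $x:=N-j\ge Z$, and suppose that exactly $i$ later tests precede $\pi_j$. Then
\[
\sum_{k>j}\bigl(D(j,k)-\sigma_k\bigr)\ge i+\sum_{k>j+i}(p_j-p_k).
\]
The right side is concave in $i\in\{0,\dots,x\}$. It equals $x$ at $i=x$, and at $i=0$ it equals $\sum_{l=1}^xl\,(P(l)-P(l-1))=x$. So it is always at least $x$, and
\[
D-M\ge\sum_{x=Z}^{N-1}x=\frac{N^2}{r+2}+O(N).
\]
Moreover, $B=O(N)$ and
\begin{align*}
M&=\binom N2+\sum_{l=1}^{N-1}\bigl(P(l)-P(l-1)\bigr)\binom{N-l}2
=\frac{N^2}2\Bigl(1+(1-z)^2+\int_z^1\frac{(1-u)^2}u\,du\Bigr)+O(N)\\
&=\frac{N^2}2\Bigl(\frac{1+z^2}2-\ln z\Bigr)+O(N)=\frac{N^2}{r(r+2)}+O(N).
\end{align*}
By Lemma~\ref{lem:opt}, $\ALG/\OPT\ge D/(M+mB)\ge1+r-o(1)$.
\end{proof}

\section{Algorithm}\label{sec:alg}

Number the jobs so that $t_1\le\dots\le t_N$. The \emph{index} of job $j$ is $I_j:=p_j+\gamma t_j$. \emph{Index order} means nondecreasing index, with ties broken by job number. We build a list in stages $k=1,\dots,N$, and the algorithm runs its induced schedule. During the construction, a job is \emph{pending} if its test has been appended to the list and its processing operation has not.

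\subparagraph{Levels and Thresholds.}
A \emph{level} is a number $s\in(0,t_N]$. It \emph{opens} at the beginning of the first stage $k$ with $t_k\ge s$. Its \emph{members} are the jobs with $t_j\ge s$. Its \emph{guests} are the jobs that are pending when it opens and have $I_j\ge(1+\gamma)s$. No guest is a member. Each job has a \emph{weight} $w_j(s)$ in each level, initially $0$.

In stage $k$, job $j$ is \emph{settled} if $j\le k-m$, and \emph{recent} if $k-m<j\le k$. For $s\le t_k$ define
\begin{align*}
\hat y(s)&:=\sum_{j\text{ settled}}w_j(s)+R\cdot\#\{\text{recent members of }s\}+\#\{\text{recent non-members of }s\},\\
\hat U(s)&:=N-k+r\cdot\#\{\text{settled guests of }s\},\\
\theta(s)&:=\vartheta\bigl(\hat y(s),\hat U(s)\bigr),\qquad\qquad\Theta:=\int_0^{t_k}\theta(s)\,ds .
\end{align*}
These quantities always refer to the current weights. All functions of $s$ are step functions, so the integral is a finite sum. Note that $\Theta\ge t_k$.

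\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Delayed Thresholds}

\smallskip
\textbf{Stage $k=1,\dots,N$:}
\begin{enumerate}
\item Scan the pending jobs in index order. If the current job $j$ has $I_j\le\Theta+\gamma t_k$, then \emph{resume} it as follows. Append $\pi_j$. Let $\beta_j$ be the least number in $[0,1]$ with $I_j\le(1+\gamma)t_k+\beta_j(\Theta-t_k)$, and add $\beta_j$ to $w_j(s)$ for all $s\le t_k$.
\item Append $\tau_k$.
\begin{itemize}
\item If $p_k\le\Theta$, then \emph{promote} $k$: append $\pi_k$, set $\mu_k:=p_k/\Theta$ (or $0$ if $\Theta=0$), and set $w_k(s):=R\mu_k$ for all $s\le t_k$.
\item Otherwise \emph{defer} $k$: set $\mu_k:=1$, and set $w_k(s):=r$ for all $s\le t_k$.
\end{itemize}
\end{enumerate}
\textbf{After stage $N$:} Append the missing processing operations in index order.

\smallskip
\textbf{Schedule:} Run the schedule induced by this list on $m$ machines.
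\end{minipage}}
\end{center}

\begin{theorem}\label{thm:ub}
For every $m$ and arbitrary test times, Delayed Thresholds can be run online and is $R$-competitive.
\end{theorem}

\subparagraph{Proof Setup.}
We first record three properties of the construction.

\begin{enumerate}
\item[(P1)] \emph{A member has weight at most $R$, a guest has weight at most $1$, and every other job has weight $0$.} Indeed, if $j$ is resumed in stage $k$ with $\beta_j>0$, then $I_j>(1+\gamma)t_k$. So $j$ is a member or a guest of every level $s\le t_k$.

\item[(P2)] \emph{Once level $s$ is open, $\theta(s)$ never increases.} Within a stage, weights only grow. At a change of stage, a new recent member adds $R$ to $\hat y(s)$, while the newly settled job, if any, removes at most $R$. At the same time $\hat U(s)$ changes by at most $-1+r<0$.

\item[(P3)] \emph{If two jobs are pending together after step~2 of some stage, their processing operations appear in index order.} By (P2), $\Theta$ does not increase during a scan. So each scan resumes an initial segment of the pending jobs.
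\end{enumerate}

\begin{lemma}\label{lem:online}
The induced schedule can be computed online.
\end{lemma}
\begin{proof}
The thresholds in a stage depend only on the treatment of the settled jobs. In particular, the threshold that a job meets in a scan is not affected by the recent jobs scanned before it. The treatment of a job depends only on its own lengths and on the thresholds it meets. By induction over the stages, the test times and $p_1,\dots,p_{k-m}$ therefore determine the thresholds of stages $1,\dots,k$. Given these values, we can decide for any jobs with known processing times which of their processing operations precede $\tau_k$, and in which order. For $k=N$ we can order all their processing operations.

Suppose that a machine is idle and that $\tau_k$ is the first unstarted test. Tests start in order of job number and have nondecreasing lengths, so they also end in this order. At most $m-1$ tests are running, and hence $p_1,\dots,p_{k-m}$ are known. The first available operation in the list is either $\tau_k$ or an available $\pi_j\prec\tau_k$, so it can be identified. If all tests have started, then $p_1,\dots,p_{N-m}$ are known, and we can order all available operations.
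\end{proof}

The rest of the proof has three parts. We bound the cost of an induced schedule in terms of $D$, distribute $D-RM$ over the levels, and then analyze one level.

\subparagraph{Completion-time Bound.}
The next two lemmas hold for the induced schedule of any list. Let $\tilde D(j,k)$ be the total time during which both $j$ and $k$ are unfinished and at least one of them is running.

\begin{lemma}\label{lem:pair-time}
$\tilde D(j,k)\le D(j,k)$ for all $j\ne k$.
\end{lemma}
\begin{proof}
Fix an operation $o$. We claim that, once $o$ has started, the number of available unstarted operations that precede $o$ never exceeds the number of idle machines. When $o$ starts there are no such operations. A completion frees one machine and makes at most one operation available. A start uses one machine, and it takes such an operation if there is one. This proves the claim. Hence, after $o$ has started, no operation preceding $o$ stays available and unstarted for a positive time.

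Now let $\pi_j\prec\pi_k$. While an operation of $k$ that follows $\pi_j$ is running, job $j$ is therefore running or finished. So $\tilde D(j,k)$ is at most $\sigma_j$ plus the length of the operations of $k$ that precede $\pi_j$. This sum is $D(j,k)$.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $\varepsilon:=3-2\sqrt2$ and $\rho\ge1$. The cost $\ALG$ of the induced schedule satisfies
\[
m(\ALG-\rho\,\OPT)\le D-\rho M-\frac{(\rho-1)(m+1)-\varepsilon m}2\,B .
\]
\end{lemma}
\begin{proof}
Let $n(u)$ be the number of unfinished jobs at time $u$. Then $f(u):=\min\{n(u),m\}$ jobs are running. Exactly $fn-\binom{f+1}2$ pairs of unfinished jobs contain a running job. Since $f=m$ or $f=n$, we have
\[
mn=\Bigl[fn-\binom{f+1}2\Bigr]+\frac{m+1}2f+\frac12f(m-f).
\]
Integration over time gives
\begin{equation}\label{eq:identity}
m\,\ALG=\sum_{j<k}\tilde D(j,k)+\frac{m+1}2B+\frac12\int_0^\infty f(m-f)\,du .
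\end{equation}

We show that the last integral is at most $\varepsilon mB+E$. Let $T$ be the first time at which fewer than $m$ jobs are unfinished. Before $T$ we have $f=m$, and from $T$ on every unfinished job runs without interruption. Hence $f(T+u)\le\nu(u)$ for $u\ge0$. A job with $\sigma_j>u$ is unfinished at time $u$, so also $f(u)\ge\nu(u)$ for $u\ge T$.

Let $g(a):=a((1-\varepsilon)m-a)$. Then $g(m)=-\varepsilon m^2$. Since $(1-\varepsilon)^2=4\varepsilon$, the maximum of $g$ is $\varepsilon m^2$, attained at $a_0:=(1-\varepsilon)m/2$. Write $g=g_1+g_2$ with $g_1(a):=g(\min\{a,a_0\})$. The function $g_1$ is nondecreasing and at most $\varepsilon m^2$, and $g_2$ is nonincreasing. Therefore
\[
\int_0^\infty g(f)\,du\le-\varepsilon m^2T+\int_0^\infty g_1(\nu)\,du+\int_T^\infty g_2(\nu)\,du\le\int_T^\infty g(\nu)\,du\le E .
\]
As $\int f\,du=B$, this is the claimed bound. With \eqref{eq:identity} and Lemma~\ref{lem:pair-time} we get
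\[
m\,\ALG\le D+\frac{m+1+\varepsilon m}2B+\frac E2 .
\]
Subtracting $\rho$ times the lower bound of Lemma~\ref{lem:opt} completes the proof.
\end{proof}

\subparagraph{Charging Delays to Levels.}
We return to the list of Delayed Thresholds. Let $\theta_k(s)$ be the value of $\theta(s)$ in step~2 of stage $k$.

For a deferred job $j$, let $\kappa$ be the stage in which it is resumed, or $\kappa:=N$ if there is none. Put $a_j:=\min\{t_\kappa,\,I_j/(1+\gamma)\}$. Since $p_j>t_j$, we have $a_j\ge t_j$, and $j$ is a guest of exactly the levels in $(t_j,a_j]$. If $j$ is resumed, let $\bar\theta_j(s)$ be the thresholds at which this happens, and let $q_j(s):=1+\beta_j(\bar\theta_j(s)-1)$. Whether $\beta_j=0$ or $\beta_j>0$, the definition of $\beta_j$ gives $I_j=\int_0^{a_j}(q_j+\gamma)\,ds$. Hence
\begin{equation}\label{eq:size}
\sigma_j=\int_0^{t_j}(1+q_j)\,ds+\int_{t_j}^{a_j}(\gamma+q_j)\,ds .
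\end{equation}

We give each member and each guest $j$ of level $s$ a \emph{price} $\alpha_j(s)$. It is $\mu_j\theta_j(s)-r$ for a promoted member. It starts at $1-r$ for a deferred member and at $0$ for a guest, and in these two cases it increases by $q_j(s)-1$ when $j$ is resumed. Let
\[
G(\mu,\theta):=(1-\mu)(\gamma-r)+\mu\bigl(v(\theta)-r\gamma\bigr).
\]
For $j<k$ and $s\le t_k$ define the \emph{charge}
\[
c_{jk}(s):=\begin{cases}
\alpha_j(s)-w_j(s)\mu_k\theta_k(s),&j\text{ is a member of }s,\\
\alpha_j(s)-w_j(s)\mu_k\theta_k(s)+G(\mu_k,\theta_k(s)),&j\text{ is a guest of }s,\\
0,&\text{otherwise.}
\end{cases}
\]
Here prices and weights are taken at the moment when $\tau_k$ is appended.

\begin{lemma}\label{lem:charge}
For all $j<k$, we have $D(j,k)-R\min\{\sigma_j,\sigma_k\}\le\int_0^{t_k}c_{jk}(s)\,ds$.
\end{lemma}
\begin{proof}
Write $\mu=\mu_k$, $\theta=\theta_k(s)$ and $\Theta=\int_0^{t_k}\theta\,ds$. Then $\sigma_k\ge\int_0^{t_k}(1+\mu\theta)\,ds$. In the first two cases $D(j,k)=\sigma_j$, and we bound the minimum of two integrals from below by the integral of the minimum.

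\textbf{Case 1.} Job $j$ is promoted. Then $\sigma_j=\int_0^{t_j}(1+\mu_j\theta_j)\,ds$. By (P2), $\min\{\mu_j\theta_j,\mu\theta\}\ge\mu_j\mu\theta$. So a level $s\le t_j$ contributes at most
\[
1+\mu_j\theta_j-R(1+\mu_j\mu\theta)=c_{jk}(s).
\]

\textbf{Case 2.} Job $j$ is resumed before $\tau_k$ is appended. Write $q=q_j(s)$ and $\beta=\beta_j$. We have $Rq-(r+\beta)\bar\theta_j=(1-\beta)(R-r\bar\theta_j)\ge0$, and $\bar\theta_j\ge\theta$ by (P2). Since $r+\beta\le R$, it follows that
\[
R\min\{q,u\}\ge(r+\beta)u\qquad\text{for }0\le u\le\theta .
\]
We now use \eqref{eq:size}. A level $s\le t_j$ contributes at most
\[
1+q-R-R\min\{q,\mu\theta\}\le q-r-(r+\beta)\mu\theta=c_{jk}(s).
\]
In a level $s\in(t_j,a_j]$, concavity in $\mu$ gives $\min\{\gamma+q,1+\mu\theta\}\ge1-\mu+\mu(\gamma+\min\{q,\theta\})$. So this level contributes at most
\[
\gamma+q-R(1-\mu)-\mu\bigl(R\gamma+(r+\beta)\theta\bigr)=q-1-\beta\mu\theta+G(\mu,\theta)=c_{jk}(s).
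\]

\textbf{Case 3.} Job $j$ is pending when $\tau_k$ is appended. It survived the scan of stage $k$, so $I_j>\Theta+\gamma t_k\ge(1+\gamma)t_k$. Thus $j$ is a guest of all levels in $(t_j,t_k]$. Put $S:=t_j+\Theta+\gamma(t_k-t_j)$. Then $\sigma_j>S$ and $t_k\le S\le t_k+\Theta$. Integrating the charges gives
\[
\int_0^{t_k}c_{jk}\,ds=(1-\mu)\bigl(t_j-rt_k+\gamma(t_k-t_j)\bigr)+\mu(t_k-rS).
\]
If $k$ is promoted, then $D(j,k)=t_j+t_k+\mu\Theta$ and $\min\{\sigma_j,\sigma_k\}\ge(1-\mu)t_k+\mu S$. Hence
\[
D(j,k)-R\min\{\sigma_j,\sigma_k\}\le(1-\mu)(t_j-rt_k)+\mu(t_k+t_j+\Theta-RS),
\]
and the claim follows from $t_j+\Theta\le S$.

If $k$ is deferred, then $\mu=1$ and $\min\{\sigma_j,\sigma_k\}\ge S$. We use (P3) and $t_j\le t_k$. If $\pi_j\prec\pi_k$, then $I_j\le I_k$, so $\sigma_j\le\sigma_k$ and $D(j,k)=\sigma_j+t_k$. If $\pi_k\prec\pi_j$, then $I_k\le I_j$, so $p_k\le p_j$ and $D(j,k)=t_j+p_k+t_k$. Either way $D(j,k)\le\min\{\sigma_j,\sigma_k\}+t_k$. The left side of the claim is therefore at most $t_k-rS$.
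\end{proof}

\subparagraph{Analysis of One Level.}
The \emph{load} $\ell_j(s)$ of job $j$ in level $s$ is $1+\mu_j\theta_j(s)$ for a promoted member, $2$ for a deferred member, $1+\gamma$ for a guest, and $0$ otherwise. Then
\begin{equation}\label{eq:load}
\int_0^{t_N}\ell_j(s)\,ds\le\sigma_j .
\end{equation}
For a promoted job this is an equality. For a deferred job the integral is $(1-\gamma)t_j+(1+\gamma)a_j\le(1-\gamma)t_j+I_j=\sigma_j$.

\begin{lemma}\label{lem:level}
Let $\lambda:=0.19$. In every level $s$,
\[
\sum_{k:\,t_k\ge s}\ \sum_{j<k}c_{jk}(s)\le\Bigl(\lambda m+\frac r2\Bigr)\sum_j\ell_j(s).
\]
\end{lemma}
\begin{proof}
Fix $s$ and drop it from the notation. Let $d$ be the number of guests. We follow the construction from the opening of the level to the end of stage $N$. The \emph{state} is $(x,y)$, where $x$ is the number of members whose tests have not been appended and $y$ is the total weight. Initially $y=0$, and finally $x=0$.

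We split the sum of the charges into payments. A price is paid in advance for all members that are still to be tested. Thus, in state $(x,y)$, resuming a member or guest $j$ pays $\beta_j(\bar\theta_j-1)x$, and appending $\tau_k$ pays
\begin{equation}\label{eq:pay}
\alpha_k(x-1)-\mu_k\theta_ky+d\,G(\mu_k,\theta_k).
\end{equation}
Resuming any other job pays nothing and does not change the state.

With $U=x+rd$, define
\[
\Psi(x,y):=\max_{1\le\psi\le1/r}\Bigl\{-x\Bigl((\psi-1)y+\frac U2A(\psi)\Bigr)\Bigr\},
\qquad
\Phi(x,y):=\Psi(x,y)-\frac m8\min\{y,U\}.
\]
Since $A'=-2\eta$, the maximum is attained at $\psi=\vartheta(y,U)$. The potential $\Phi$ is convex in $y$. Its initial value is $0$, and its final value is at least $-mrd/8$. The \emph{amortized cost} of a step is its payment plus the increase of $\Phi$.

In stage $k$, before $\tau_k$ is appended, job $k$ has weight $0$ but contributes $R$ to $\hat y$. Together with (P1), this gives
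\begin{equation}\label{eq:pess}
y+R\le\hat y\qquad\text{and}\qquad x-1+rd\ge\hat U .
\end{equation}

\textbf{Resuming a job.}
Let $\psi:=\vartheta(y+\beta_j,U)$ be the maximizer after the step. By \eqref{eq:pess}, $\psi\ge\bar\theta_j$. Evaluating the old maximum at the same $\psi$ shows that $\Psi$ drops by at least $\beta_j(\psi-1)x$. The second term of $\Phi$ does not increase. So the amortized cost is at most $0$.

\textbf{Appending a test.}
Consider $\tau_k$, let $(x,y)$ be the state just before it is appended, and write $\theta=\theta_k$. Let $\chi_k:=1$ if $y<x+rd$, and $\chi_k:=0$ otherwise. Put $\chi_{N+1}:=0$. The sequence $\chi_k$ is nonincreasing. Let $\zeta_i:=1-\mu_i$ for members, $\zeta_i:=1$ for guests and $\zeta_i:=0$ for other jobs. Let $Z_k$ be the sum of $\zeta_i$ over the recent jobs $i<k$. We claim that the amortized cost is at most
\begin{equation}\label{eq:amort}
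\Bigl(\lambda m+\frac r2\Bigr)\ell_k+\lambda\chi_kZ_k-\lambda m\,\zeta_k\chi_{k+1}.
\end{equation}

It suffices to prove this for three extreme outcomes, keeping $\chi_k$, $\chi_{k+1}$ and $Z_k$ at their actual values:
\[
\begin{array}{l|ccccc}
&\mu&w&\alpha&\ell&\zeta\\\hline
\text{short}&0&0&-r&1&1\\
\text{long}&1&R&\theta-r&1+\theta&0\\
\text{deferred}&1&r&1-r&2&0
\end{array}
\]
Indeed, the data of a promoted job are a convex combination of the first two rows. The payment \eqref{eq:pay} and the bound \eqref{eq:amort} are affine in these data, and $\Phi$ is convex in $y$.

For each outcome, we move from the old state to the new one along the segment
\[
X=x-\xi,\qquad Y=y+w\xi,\qquad U=X+rd\qquad(0\le\xi\le1).
\]
Put $\psi=\vartheta(Y,U)$. By \eqref{eq:pess}, $\psi\ge\theta$ on the whole segment. The function $\Psi$ is Lipschitz on the segment, and almost everywhere its derivative is obtained by holding the maximizer $\psi$ fixed. Hence the amortized cost equals
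\begin{equation}\label{eq:rate}
\frac{\mu\theta w-\alpha}2+\int_0^1(F+H)\,d\xi,
\end{equation}
where
\[
F:=\alpha X-\mu\theta Y+d\,G(\mu,\theta)+(\psi-1)(Y-wX)+\Bigl(X+\frac{rd}2\Bigr)A(\psi),
\]
and $H:=-mw/8$ if $Y<U$, and $H:=m/8$ otherwise. The first term of \eqref{eq:rate} equals $\frac r2\ell$ for the short and long outcomes. For the deferred outcome it is $(r\theta-1+r)/2\le\frac r2=\frac r2\ell-\frac r2$.

\emph{The short outcome.}
We have $\gamma-r\le-r^2/2$. Also $(\psi-1)Y=(\psi-1)\eta(\psi)U$, since $\psi=1$ or $Y=\eta(\psi)U$. By \eqref{eq:calc1},
\[
F\le(\psi-1)\eta(\psi)U-\bigl(r-A(\psi)\bigr)\Bigl(X+\frac{rd}2\Bigr)\le0 .
\]
If $\chi_{k+1}=1$, then $y<x-1+rd$, so $H=0$ on the whole segment. In any case $H\le m/8\le\lambda m$. This proves \eqref{eq:amort}.

\emph{The long and deferred outcomes.}
The quantity $\alpha-w(\psi-1)$ equals $v(\psi)+\theta-\psi$ for the long outcome and $v(\psi)$ for the deferred one. So it is at most $v(\psi)$. Using $v+A=\eta$, and with $b$ as in Lemma~\ref{lem:calc}, we obtain
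\[
F\le\eta(\psi)U-Y+(\psi-\theta)Y+rd\,b .
\]
If $Y\ge U$, then $\psi=\theta=1$, and $b\le0$ by \eqref{eq:calc2}. So $F\le0$ and $F+H\le m/8$.

If $Y<U$, then $\chi_k=1$ and $Y=\eta(\psi)U$. We apply $rd\le U$ and \eqref{eq:calc2}, and then $\eta(\theta)\hat U\le\hat y$ and $\eta(\theta)\le1$. This gives
\[
F\le\frac{\eta(\theta)U-Y}{r+2}\le\frac{(\hat y-Y)+(U-\hat U)}{r+2}.
\]
Only recent jobs contribute to the last numerator. Job $k$ contributes $(R-w\xi)+(1-\xi)$. A recent job $i<k$ contributes $R-w_i$ if it is a member, $1-w_i+r$ if it is a guest, and $1$ otherwise. In each case this is at most $1+r\zeta_i$. Checking $\zeta_i=0$ and $\zeta_i=1$ shows that $(1+r\zeta_i)/(r+2)\le0.43+\lambda\zeta_i$. There are at most $m-1$ such jobs, and $0.43-w/8\le0.43-r/8<2\lambda$. Therefore
\[
F+H\le\lambda Z_k+2\lambda(m-1)+1-\frac{(1+w)\xi}{r+2}-\frac w8 .
\]
Combining the cases $Y\ge U$ and $Y<U$ yields
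\[
\int_0^1(F+H)\,d\xi\le\lambda\chi_kZ_k+2\lambda(m-1)+J(w),\quad
J(w):=\int_0^1\max\Bigl\{1-\frac{(1+w)\xi}{r+2}-\frac w8,\ \frac18\Bigr\}\,d\xi .
\]
Direct integration gives
\[
J(R)=\frac18+\frac12\Bigl(1-\frac{r+2}8\Bigr)^2<0.36<2\lambda,\qquad
J(r)=1-\frac R{2(r+2)}-\frac r8<0.63<2\lambda+\frac r2 .
\]
So for both outcomes \eqref{eq:rate} is at most $\frac r2\ell+2\lambda m+\lambda\chi_kZ_k$. Since $\ell\ge2$, this proves \eqref{eq:amort}.

\textbf{Summation.}
A job $i$ occurs in $Z_k$ for at most $m-1$ values $k>i$. If $i$ is a member, then $\chi_k\le\chi_{i+1}$ for all of them. Hence
\[
\sum_k\chi_kZ_k\le md+m\sum_{i\text{ member}}\zeta_i\chi_{i+1}.
\]
We sum \eqref{eq:amort} over the members and use the initial and final values of $\Phi$. The total payment is at most
\[
\Bigl(\lambda m+\frac r2\Bigr)\sum_{k\text{ member}}\ell_k+\Bigl(\lambda+\frac r8\Bigr)md .
\]
Finally, $r/8<0.076=\gamma\lambda$. So the last term is at most $\lambda m(1+\gamma)d$, which is $\lambda m$ times the total load of the guests.
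\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
The algorithm is online by Lemma~\ref{lem:online}. We sum Lemma~\ref{lem:charge} over all pairs, apply Lemma~\ref{lem:level} in each level, and use \eqref{eq:load}. This gives $D-RM\le(\lambda m+\frac r2)B$. Lemma~\ref{lem:lift} with $\rho=R$ now yields
\[
m(\ALG-R\cdot\OPT)\le\Bigl(\lambda-\frac{r-\varepsilon}2\Bigr)mB\le0,
\]
because $(r-\varepsilon)/2>0.199>\lambda$.
\end{proof}

Theorems~\ref{thm:lb} and~\ref{thm:ub} together prove Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:con}

The optimal deterministic competitive ratio for total completion time with obligatory tests is $R=1.5705\ldots$ on any number of identical machines, for both unit and arbitrary test times. The proof of Theorem~\ref{thm:lb} uses only the total machine capacity, so allowing preemption and migration would not lower this ratio.

Our analysis does not cover job weights. With weights, the natural test order need not be the order in which the tests end, and Lemma~\ref{lem:online} relies on these two orders being the same. We also let the two operations of a job run on different machines, and we do not know the optimal ratio when they must share a machine. Finally, Lemma~\ref{lem:lift} holds for every list and is linear in the delays, so it may also be useful for randomized algorithms on parallel machines.

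\begin{thebibliography}{99}
\bibitem{AE} S.~Albers and A.~Eckl. Explorable uncertainty in scheduling with non-uniform testing times. In \emph{WAOA 2020}. arXiv:2009.13316.
\bibitem{Buld} F.~Buld. Exact competitive ratios of index rules for scheduling with obligatory testing. arXiv:2610.40554, 2026.
\bibitem{BS} F.~Buld and A.~S. Schulz. Scheduling with testing: Competitive algorithms for minimizing the total weighted completion time in the adversarial model. arXiv:2606.25166, 2026.
\bibitem{CMM} R.~W. Conway, W.~L. Maxwell and L.~W. Miller. \emph{Theory of Scheduling}. Addison-Wesley, 1967.
\bibitem{DEL} K.~Dogeas, T.~Erlebach and Y.-C. Liang. Scheduling with obligatory tests. In \emph{ESA 2024}, 48:1--48:14. arXiv:2406.16734.
\bibitem{DEMM} C.~D\"urr, T.~Erlebach, N.~Megow and J.~Mei{\ss}ner. An adversarial model for scheduling with testing. \emph{Algorithmica} 82, 2020.
\bibitem{EEI} W.~L. Eastman, S.~Even and I.~M. Isaacs. Bounds for the optimal scheduling of $n$ jobs on $m$ processors. \emph{Management Science} 11, 1964.
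\bibitem{GCH} M.~Gong, Z.-Z. Chen and K.~Hayashi. Approximation algorithms for multiprocessor scheduling with testing to minimize the total job completion time. \emph{Algorithmica} 86, 2024.
\bibitem{KK} T.~Kawaguchi and S.~Kyan. Worst case bound of an LRF schedule for the mean weighted flow-time problem. \emph{SIAM Journal on Computing} 15, 1986.
\bibitem{LL} K.-C. Liang and Y.-C. Liang. Hardness of obligatory-test scheduling on multiple machines. arXiv:2606.02029, 2026.
\bibitem{McN} R.~McNaughton. Scheduling with deadlines and loss functions. \emph{Management Science} 6, 1959.
\bibitem{Roz} V.~Rozho\v{n}. Test or run? Scheduling jobs of unknown length. arXiv:2608.30911, 2026.
\end{thebibliography}

\end{document}
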